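# The Exact Deterministic Competitive Ratio of Weighted Paging with Perfect Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted paging when every request comes with the exact time of the next request to the same page. For $\ell$ distinct weights, Bansal, Coester, Kumar, Purohit and Vee gave an $\ell$-competitive deterministic algorithm and an $O(\log\ell)$-competitive randomized one. Both were known to be optimal up to constant factors.

We determine the optimal deterministic ratio for every set of weights $w_1<\dots<w_\ell$ and every cache size $k\ge2\ell-1$. It is the value of a finite optimization problem over words. It is below $\ell$ whenever $\ell\ge2$, and equals $\ell-\sum_{j\ge2}w_{j-1}/w_j$ when each weight divides the next. For arbitrary weights in $[1,W]$, the optimal ratio converges to $\lfloor\log_2W\rfloor+W/2^{\lfloor\log_2W\rfloor}$ as $k$ grows.

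We also find the limit of the optimal randomized ratio when $k\ge2\ell-1$ is fixed and the ratios between consecutive weights tend to infinity. It is the constant in Coester and Turoczy's lower bound for parking permits, which is $e/(e-1)$ for two weights.

## 1 Introduction

In paging, a cache with $k$ slots serves a sequence of page requests, and a requested page that is absent must be fetched. If all pages cost the same to fetch, Belady's rule [5] is optimal: evict the page that is next needed latest. The only information about the future that this rule uses is one time per page.

In weighted paging, fetching a page costs its weight. Without information about the future, the optimal competitive ratio is $k$ for deterministic algorithms [7, 19] and $\Theta(\log k)$ for randomized ones [2].

**Learning-augmented setting.** Lykouris and Vassilvitskii [12] proposed attaching a predicted next-arrival time to each request. With weights, even correct predictions leave a hard problem. Jiang, Panigrahi and Sun [9] and Antoniadis et al. [1] showed that with $\ell\le k$ distinct weights, the ratio is $\Omega(\ell)$ for deterministic algorithms and $\Omega(\log\ell)$ for randomized ones. Bansal et al. [3] proved upper bounds of $\ell$ and $O(\log\ell)$. By rounding, they also obtained a deterministic ratio of $O(\log W)$ for weights in $[1,W]$.

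The algorithms of [3] never compare the arrival times of two pages of different weights. We ask how much such comparisons can gain, and find the optimal deterministic rule for each set of weights.

### 1.1 Prediction model

Page weights come from a known set $\mathcal W=\{w_1<\dots<w_\ell\}$ of positive reals, and we put $w_0=0$. The pages of weight $w_j$ form *class* $j$. The cache starts empty. At time $t=1,\dots,T$, the algorithm receives a request $\sigma_t$ and the time $a_t$ of the next request to that page, with $a_t=T+1$ if there is none. Predictions are exact throughout this paper.

An algorithm is $c$-competitive if its (expected) fetching cost is at most $c\cdot\mathrm{OPT}$ plus a constant independent of the request sequence. Randomized algorithms face an oblivious adversary. Our upper bounds allow any number of pages, and our lower bounds use $k+1$.

### 1.2 Our results

A *schedule* is a word $u$ over $\{1,\dots,\ell\}$ whose last letter is $\ell$. Its cost is $c(u)=\sum_sw_{u_s}$. If we cut $u$ after every letter that is at least $j$, the resulting intervals of positions are its *$j$-blocks*. A $j$-block has price $w_j$. Let $v(u)$ be the least total price of a family of blocks that covers all positions, and define
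$$R(\mathcal W)=\min_u\frac{c(u)}{v(u)}.$$

**Theorem 1.1.** *For every $\mathcal W$ and $k$, there is an $R(\mathcal W)$-competitive deterministic algorithm with perfect predictions. If $k\ge2\ell-1$, no deterministic algorithm has a smaller ratio.*

The following estimates make this value concrete.

**Proposition 1.2.** *Let $Z=\sum_{j=1}^\ell(1-w_{j-1}/w_j)$. Then $Z\le R(\mathcal W)\le Z/\ln2$. If each weight is an integer multiple of the previous one, then $R(\mathcal W)=Z$. If $\ell\ge2$, then $R(\mathcal W)<\ell$.*

For example, the weights $\{1,3,9\}$ have ratio $7/3$, attained by the schedule $112\,112\,113$. Since $Z$ can be arbitrarily close to $\ell$, the bound $\ell$ of [3] is exactly the best that depends only on $\ell$. The lower bound proved in [9] is $(\ell-1)/32$.

When only the range of the weights is restricted, the answer has a closed form. For $W\ge1$, let
$$m=\lfloor\log_2W\rfloor,\qquad\rho(W)=m+W/2^m.$$
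This lies between $\log_2W+0.91$ and $\log_2W+1$.

**Theorem 1.3.** *For weights in $[1,W]$ and perfect predictions, there is a $\rho(W)$-competitive deterministic algorithm for every $k$. For $k\ge3$, every deterministic algorithm has ratio at least $\rho(W)\,W^{-2/(k-2)}$. Hence the optimal ratio tends to $\rho(W)$ as $k\to\infty$.*

Applying [3] after rounding to powers of the best base gives $(e+o(1))\ln W\approx1.88\log_2W$. For $W\le2$ we have $\rho(W)=W$, so in the limit of large caches nothing beats running Belady's rule and ignoring the weights.

**Comparisons across classes.** The improvement over $\ell$ is due entirely to such comparisons. Say that an algorithm is *class-local* if, in place of $a_t$, it learns only the order of the next requests within each class.

**Proposition 1.4.** *For every $\mathcal W$ and $k\ge2\ell-1$, every deterministic class-local algorithm has ratio at least $\ell$.*

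So for $\ell\ge2$ and $k\ge2\ell-1$, the deterministic algorithm of [3] is optimal among class-local algorithms for every set of weights, and optimal among all deterministic algorithms for none.

**Randomized algorithms.** Let $r_1=1$ and $r_{j+1}=r_j/(1-e^{-r_j})$. Coester and Turoczy [8] obtained these numbers as lower bounds for the parking permit problem, and showed that $r_\ell=\ln\ell+\ln\ln\ell+o(1)$.

**Theorem 1.5.** *Fix $\ell\ge2$ and $k\ge2\ell-1$. As $\min_{1\le j<\ell}w_{j+1}/w_j\to\infty$, the optimal randomized ratio with perfect predictions tends to $r_\ell$.*

The lower bound transfers that of [8] to paging. The new part is the upper bound, which must handle many evicted pages at once. We do not determine the randomized ratio for a fixed set of weights. Proposition 1.4 and Theorem 1.5 are proved in Appendices A and B.

### 1.3 Overview of techniques

With $k+1$ pages, some page is always missing from the cache. The classes of the successive missing pages form a word $u$. Our adversary makes the algorithm pay almost $c(u)$, while an offline solution can follow any cover of $u$ by blocks. For an exact bound, the offline solution must pass from one block to the next at no extra cost. We arrange this by keeping a spare page in every class.

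The matching algorithm reads an optimal schedule cyclically. Roughly, the letter $j$ lets it apply Belady's rule to the classes $1,\dots,j$. One difficulty appears when many pages are out of the cache. A large letter may be used on a light page that the optimum also evicts, and this makes no progress toward replacing a heavy eviction of the optimum. The algorithm therefore keeps the unused part of the letter in the form of *tokens*. An exchange argument then shows that additional pages do not increase the ratio.

### 1.4 Other related work

The closest problem is Meyerson's parking permit problem [14], in which each rainy day must be covered by one permit. Our adversary follows his idea of creating a demand whenever the algorithm is uncovered. Coester and Turoczy [8] proved that the deterministic ratio for $K$ permit types is exactly $K$ in the worst case over permit systems. Theorem 1.1 treats each fixed set of weights and any number of simultaneously evicted pages. Our counter for keeping predictions correct is a variant of the irregular blocks of [9].

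Prediction errors are studied in [3, 12, 16, 18]. Constant ratios for arbitrary weights are possible with much stronger predictions [9] or with stochastic requests [6].

## 2 Schedules, blocks and covers

We use two observations repeatedly. First, any two blocks are nested or disjoint, so a cheapest cover is a partition. Second, an interval of positions in which only the last letter can be at least $j$ lies inside a $j$-block.

**Lemma 2.1.** *The minimum defining $R(\mathcal W)$ is attained by a schedule of length at most $(w_\ell/w_1)^2$ in which $\ell$ occurs only once.*

*Proof.* No block continues past a letter $\ell$. Hence $c$ and $v$ are additive under concatenation of schedules, and it suffices to consider schedules with a single $\ell$. Such a schedule has $v(u)\le w_\ell$ and $c(u)\ge|u|w_1$. The one-letter schedule has ratio $w_\ell/w_1$, so schedules longer than $(w_\ell/w_1)^2$ can be discarded. ∎

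Proposition 1.2 is proved in Appendix C. The next lemma handles densely spaced weights. Its proof adapts the classical bound on the external path length of a binary tree.

**Lemma 2.2 (Dense weights).** *If $w_1=1$, $w_\ell=W$, and $w_{j+1}\le\beta w_j$ for $1\le j<\ell$, where $\beta\ge1$, then $R(\mathcal W)\ge\rho(W)/\beta$.*

*Proof.* For $x\ge0$, let
$$f(x)=\max\Big\{0,\ \max_{i=0,1,2,\dots}\big((i+1)x-2^i\big)\Big\}.$$
This function is convex and nondecreasing, and $f(1)=0$. It satisfies
$$f(x)\le x+2f(x/2),\tag{1}$$
because the term $i=0$ is at most $x$, and for $i\ge1$ we have $(i+1)x-2^i=x+2(i\cdot x/2-2^{i-1})$.

Let $u$ be a schedule with a single $\ell$. For an interval $X$ of positions, let $v(X)$ be the least price of covering $X$ by blocks of $u$. Let $c^-(X)$ be the sum of $w_{u_s}$ over all positions $s$ of $X$ except the last. We show by induction on $|X|$ that
$$\beta\,c^-(X)\ge f(v(X)).$$

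If $|X|=1$, then $v(X)=1$ and both sides are zero. Otherwise let $j<\ell$ be the largest letter at a non-final position of $X$. Cut $X$ after that position into $X'$ and $X''$. Since $X$ lies inside a $(j+1)$-block, $v(X)\le w_{j+1}\le\beta w_j$. Also $v(X)\le v(X')+v(X'')$. By induction, convexity and (1),
$$\begin{aligned}\beta c^-(X)&=\beta c^-(X')+\beta c^-(X'')+\beta w_j\\&\ge f(v(X'))+f(v(X''))+v(X)\\&\ge2f(v(X)/2)+v(X)\ \ge\ f(v(X)).\end{aligned}$$

Taking $X$ to be all positions gives $\beta c(u)\ge W+f(v(u))$. Let $\lambda=W/2^m-1\in[0,1)$. Averaging the terms $i=m$ and $i=m+1$ of $f$ with weights $1-\lambda$ and $\lambda$ gives $f(x)\ge\rho(W)x-W$. Therefore $\beta c(u)\ge\rho(W)v(u)$. ∎

## 3 Lower bound

Let $k\ge2\ell-1$. We use $n=k+1$ pages: a *pair* of pages of each weight, and $n-2\ell$ further pages of weight $w_1$. The input proceeds in rounds. In each round, one page of every pair is *long*. The other $n-\ell$ pages are *spare*.

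### 3.1 Overview

A round of *level* $j$ requests all spare pages and then the long pages of classes $1,\dots,j$. Afterwards, the two pages in each of these $j$ pairs exchange roles. The adversary would like to use the smallest level that hits a page missing from the online cache.

However, it must announce the arrival time of a long page before it knows how many lower rounds will come first. It therefore reserves a large stretch of time and fills unused steps with repeated requests. When a reservation runs out, the level is forced upward.

### 3.2 Detailed description

Fix an integer $B\ge2$. For an integer $x$, let $y_j(x)$ be the least multiple of $B^{j-1}$ greater than $x$. The adversary keeps a counter, starting at $x_0=1$. The *timetable* for counter value $x$ is as follows:

- The spare pages are due at times $nx+\ell+1,\dots,nx+n$, in any fixed order.
- The long page of class $j$ is due at time $n\,y_j(x)+j$.

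At each time, the adversary requests the page that is due. If none is due, it repeats the previous request.

Round $0$ occupies times $1,\dots,n+\ell$, with the $n$ pages due at times $1,\dots,n$. At the start of round $s\ge1$, the adversary chooses a *target* $i_s\in\{1,\dots,\ell\}$ and sets
$$x_s=y_{i_s}(x_{s-1}),\qquad u_s=\max\{j\le\ell:B^{j-1}\text{ divides }x_s\}\ge i_s.$$
Round $s$ occupies times $nx_{s-1}+\ell+1,\dots,nx_s+\ell$ and follows the timetable for $x_{s-1}$.

If $j\le u_s$, then $y_j(x_{s-1})\le x_s$. If $j>u_s$, then $y_j(x_{s-1})>x_s$, so $y_j(x_s)=y_j(x_{s-1})$. Thus round $s$ has level $u_s$, and the pages it does not request keep their due times. The pairs of classes $1,\dots,u_s$ exchange roles for the next round.

Once $i_s$ is chosen, the next timetable is known. Every page requested in round $s$ returns either at the following step or at its due time in that timetable. So the adversary can supply correct predictions. The last round, round $S$, has target $\ell$. It honors all outstanding predictions, and the final request to each page carries the prediction $T+1$.

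For any choice of targets with $i_S=\ell$, the word $u=u_1\cdots u_S$ is a schedule.

**Lemma 3.1.** *At most $S/(B-1)$ rounds have $u_s\ne i_s$.*

*Proof.* In base $B$, we obtain $x_s$ from $x_{s-1}$ by zeroing the lowest $i_s-1$ digits and adding one to the next digit. The digit sum rises by at most $1$. If $u_s>i_s$, there is a carry, and the digit sum changes by at most $1-(B-1)$. The digit sum starts at $1$ and stays positive. ∎

### 3.3 Offline cost

**Lemma 3.2.** $\mathrm{OPT}\le v(u)+(k+2)w_\ell$.

*Proof.* Partition the rounds $1,\dots,S$ into blocks of total price $v(u)$. Throughout a $j$-block $X$, the long page of class $j$ is the same page $p_X$. Within $X$, it is requested only in the last round.

The offline algorithm serves round $0$ and then caches all pages except $p_X$, where $X$ is the first block. This costs at most $(k+2)w_\ell$.

Suppose the missing page $p_X$ is requested, in the last round $s$ of $X$. Let the next block $X'$ be a $j'$-block. Since $X'$ begins at round $s+1$, we have $u_s\ge j'$. So $p_{X'}$ is a spare page in round $s$, and its requests in that round have already been served. The algorithm evicts $p_{X'}$ and fetches $p_X$, paying the price of $X$. If $X$ is the last block, it evicts any spare page instead. ∎

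### 3.4 Online cost

*Proof of the lower bound in Theorem 1.1.* Fix a deterministic algorithm. At the start of round $s<S$, pick a page missing from its cache. If this is the long page of class $j$, set $i_s=j$. If it is spare, set $i_s=1$. The page is requested during the round, so the algorithm pays at least $w_{i_s}$.

Let $\gamma=w_\ell/(w_1(B-1))$. By Lemma 3.1 and $c(u)\ge Sw_1$, the online cost is at least
$$c(u)-w_\ell-\frac{Sw_\ell}{B-1}\ge(1-\gamma)c(u)-w_\ell.$$
By Lemma 3.2, $\mathrm{OPT}\le c(u)/R(\mathcal W)+(k+2)w_\ell$. Letting $S\to\infty$ shows that the ratio is at least $(1-\gamma)R(\mathcal W)$. Now let $B\to\infty$. ∎

*Proof of the lower bound in Theorem 1.3.* The case $W=1$ is trivial. Otherwise take $\ell=\lceil k/2\rceil$ and $w_j=W^{(j-1)/(\ell-1)}$. Then $k\ge2\ell-1$, and Lemma 2.2 applies with $\beta=W^{2/(k-2)}$. ∎

## 4 Algorithm

The algorithm is given a division of the pages into classes $1,\dots,\ell$ and a schedule $u$. It makes no other use of the weights. It reads the infinite word $uuu\cdots$ from left to right, and it holds a set $Q\subseteq\{1,\dots,\ell\}$ of *tokens*, initially empty.

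When a requested page is absent and the cache is full, the algorithm repeats the following *step* until a page has been evicted.

1. Read the next letter $j$, and add the tokens $1,\dots,j$ to $Q$.
2. Let the *reach* be the largest $\mu$ with $\{1,\dots,\mu\}\subseteq Q$.
3. If some cached page has class at most $\mu$, evict such a page whose next request is latest. If its class is $i$, remove the tokens $1,\dots,i$ from $Q$.

The letter $\ell$ gives reach $\ell$, so the loop ends. Pages are fetched only when requested. For $\ell=1$, this is Belady's rule.

## 5 Analysis

We identify the steps with positions of $uuu\cdots$. Neither of the next two lemmas involves the weights.

### 5.1 Online cost

**Lemma 5.1.** *For each $j$, the number of evictions from classes $j,\dots,\ell$ is at most the number of letters read that are at least $j$.*

*Proof.* Each such eviction removes token $j$, and only such a letter adds it. ∎

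### 5.2 Offline cost

**Lemma 5.2.** *Fix any offline solution. The steps of the algorithm can be covered by blocks of $uuu\cdots$ so that, for each $j$, the number of $j$-blocks used is at most the number of offline evictions from class $j$.*

*Proof.* The request at time $t$ opens a *gap*, consisting of the times strictly between $t$ and $a_t$. The class of the gap is the class of $\sigma_t$. Let $d_t$ be the number of distinct pages among $\sigma_1,\dots,\sigma_t$, minus $k$.

Let $A$ be the set of gaps in which our algorithm has evicted the page so far. We maintain a second set $F$ of gaps. Initially, $F$ contains the gaps during which the page is at some time absent from the offline cache. These gaps correspond to distinct offline evictions. We only remove gaps from $F$, and we preserve the following invariant, which holds initially.

> The sets $A$ and $F$ are disjoint, and every present or future time $t$ lies in at least $d_t$ gaps of $A\cup F$.

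Whenever our algorithm evicts in a gap of $F$, that gap moves from $F$ to $A$. This preserves the invariant.

**Phases.** At the start of a step at time $t$, the cache holds $k$ previously requested pages, none of which is $\sigma_t$. So exactly $d_t-1$ gaps of $A$ contain $t$. By the invariant, some gap of $F$ contains $t$, and its page is cached.

We divide the steps into phases. At the first step of a phase, choose such a gap $q\in F$, and let $j$ be its class. Call a step of the phase *good* if its reach is at least $j$. The phase ends as soon as one of the following happens:

(a) The page of $q$ is requested, or the input ends.

(b) A good step evicts in a gap $p$ that either equals $q$ or was not in $F$.

At that point we delete $q$ from $F$, if it is still there.

The page of $q$ stays cached until the phase ends, since only a good step can evict it. Hence every good step makes an eviction, in a gap that ends no earlier than $q$.

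Deleting $q$ preserves the invariant. In case (a), $q$ contains no present or future time. In case (b) with $p=q$, the set $A\cup F$ is unchanged. In case (b) with $p\ne q$, the gap $p$ is new to $A\cup F$ and contains every remaining time of $q$.

**Charging.** Cut each phase into *runs* by cutting after every good step. A letter that is at least $j$ makes its step good. So only the last letter of a run can be at least $j$, and the first run lies inside a $j$-block. Charge this block to $q$.

Every later run follows a good step that evicted in a gap $p\in F\setminus\{q\}$. Let $i$ be the class of $p$. We claim that only the last letter of this run can be at least $i$. If $i\ge j$, we have already shown this.

Suppose $i<j$. Just after the eviction in $p$, the algorithm holds the tokens $i+1,\dots,j$ but not token $i$. While it reads letters below $i$, its reach stays below $i$, so it keeps the tokens $i+1,\dots,j$. The first letter that is at least $i$ restores the tokens $1,\dots,i$. That step is good and ends the run, which proves the claim. The run therefore lies inside an $i$-block, which we charge to $p$.

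The charged blocks cover all steps. No gap is charged twice: $q$ is charged once in its phase and then leaves $F$, and each $p$ leaves $F$ at the eviction for which it is charged. ∎

### 5.3 Putting it all together

An algorithm's fetching cost is at least the weight it evicts, and exceeds that weight by at most $k$ times the largest weight. Suppose our algorithm reads $P$ complete copies of $u$, and possibly part of one more.

*Proof of the upper bound in Theorem 1.1.* Use a schedule $u$ attaining $R(\mathcal W)$. Multiply the inequality of Lemma 5.1 by $w_j-w_{j-1}$ and sum over $j$. This shows that the evicted weight is at most $(P+1)c(u)$. Every block lies within one copy of $u$, so Lemma 5.2 gives $\mathrm{OPT}\ge Pv(u)$. The online cost is therefore at most
$$R(\mathcal W)\cdot\mathrm{OPT}+c(u)+kw_\ell.\qquad∎$$

*Proof of the upper bound in Theorem 1.3.* For $j=1,\dots,m+1$, let class $j$ consist of the pages with weight in $[2^{j-1},2^j)$. Let $u$ have length $2^m$, and let $u_s$ be the largest $j$ such that $2^{j-1}$ divides $s$. This is the sequence $1,2,1,3,1,2,1,4,\dots$

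A $j$-block has $2^{j-1}$ positions, and a page of class $j$ weighs at least $2^{j-1}$. So Lemma 5.2 gives $\mathrm{OPT}\ge P2^m$.

Pages of class $j\le m$ weigh at most $2^j$, and pages of class $m+1$ weigh at most $W$. These bounds are nondecreasing in $j$. In $u$, each letter $j\le m$ occurs $2^{m-j}$ times and the letter $m+1$ occurs once. Summing Lemma 5.1 as before bounds the evicted weight by $(P+1)(m2^m+W)=(P+1)2^m\rho(W)$. ∎

## Appendix A: Class-local algorithms

We prove Proposition 1.4 by the usual averaging argument [13]. See [4] for related bounds on unweighted interleaved sequences.

Use the pages of Section 3. A *class-$j$ round* requests the spare pages of class $j$ in a fixed order, then requests the long page of class $j$, and then exchanges the roles in that pair. The input begins and ends with one round of each class. In between, the adversary plays $S$ rounds, each for the class of a page missing from the online cache. The request order within each class does not depend on these choices, so the adversary can supply correct class-local predictions.

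Suppose $S_j$ of the $S$ rounds are for class $j$. The online cost is at least $\sum_jw_jS_j\ge Sw_1$. For any $j$, an offline algorithm can keep the long page of class $j$ out of its cache, and evict the other page of the pair when the long page is requested. This costs $w_jS_j+O(1)$. Summing over $j$ gives $\ell\cdot\mathrm{OPT}\le\sum_jw_jS_j+O(1)$. Let $S\to\infty$. ∎

## Appendix B: Randomized algorithms

### B.1 Lower bound

Use the input of Section 3.2 with independent targets satisfying $\Pr[i_s\ge j]=w_1/w_j$. This distribution is used in [9] for geometric weights. Stop at the $P$-th round with target $\ell$, so that $\mathbb ES=Pw_\ell/w_1$.

Before each round, some page is missing from the online cache. A spare page is certain to be requested in the round. The long page of class $j$ is requested with conditional probability at least $w_1/w_j$. So the expected online cost is at least $w_1\mathbb ES=Pw_\ell$.

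Now consider the blocks of the target word $i=i_1\cdots i_S$. Give each $1$-block the value $w_1$. For $j\ge2$, give each $j$-block the minimum of $w_j$ and the total value of the $(j-1)$-blocks inside it. Every block can be covered at a price equal to its value. If $v_j$ denotes the expected value of a $j$-block, then $\mathbb E\,v(i)\le Pv_\ell$.

Raising one letter splits at most one block of a partition in two. By Lemma 3.1, $v(u)\le v(i)+w_\ell S/(B-1)$. Apply Lemma 3.2, and let $P$ and then $B$ tend to infinity. It follows that every randomized algorithm has ratio at least $w_\ell/v_\ell$.

The number $J$ of $(j-1)$-blocks in a $j$-block is geometric with mean $K_j=w_j/w_{j-1}$. It depends only on the final letters of those blocks, whereas their values depend only on their other letters. So $J$ is independent of the values, and Jensen's inequality gives
$$\frac{v_j}{w_j}\le\mathbb E\min\Big\{1,\ \frac J{K_j}\cdot\frac{v_{j-1}}{w_{j-1}}\Big\}.$$
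As $K_j\to\infty$, the variable $J/K_j$ converges in distribution to a standard exponential variable $\xi$. Moreover, $\mathbb E\min\{1,\xi/r\}=(1-e^{-r})/r$. By induction on $j$, $\limsup v_j/w_j\le1/r_j$. This proves the lower bound in Theorem 1.5.

### B.2 Upper bound

For the induction, we allow time steps with no request. We also allow $a_t$ to be any number greater than $T$ when the page does not return.

**Proposition B.1.** *For all $\ell$, $k$ and $\varepsilon>0$, there are $K$ and $C$ with the following property. If $w_{j+1}\ge Kw_j$ for all $j$, then some randomized algorithm has expected cost at most $(r_\ell+\varepsilon)\mathrm{OPT}+Cw_\ell$.*

For $\ell=1$, use Belady's rule. For $\ell\ge2$, call class $\ell$ *heavy* and the other classes *light*. Write $w=w_\ell$ and $\omega=w_{\ell-1}$. By induction, for every cache size in $\{1,\dots,k\}$ we have an algorithm for the light pages with ratio $r$ and additive term $C\omega$. Here $r\ge1$ is as close to $r_{\ell-1}$ as we wish.

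We replace the light requests by convex penalties on the space left to them. We then track the optimum of the resulting problem with a random price for heavy evictions. The choice of that price follows ski rental and TCP acknowledgment [10, 11].

**Convex penalties.** For $1\le x\le k$, let $L_{s,t}(x)$ be the optimal cost of serving the light requests in $(s,t]$ with an initially empty cache of size $x$. Put $\Delta=2k^3\omega$.

**Lemma B.2.** *One can compute online nonnegative, nonincreasing, convex functions $g_t$ on $\{1,\dots,k\}$, with $g_t=0$ unless $\sigma_t$ is light, such that for all $s\le t$ and $x$,*
$$\Big|\sum_{s<\tau\le t}g_\tau(x)-L_{s,t}(x)\Big|\le\Delta.$$

*Proof.* The function $L_{s,t}$ is nonincreasing and convex. Indeed, an optimal solution keeps pages cached across a maximum-weight set of gaps between consecutive requests, subject to each light request time lying in at most $x-1$ chosen gaps. This program has an interval constraint matrix. Its value therefore equals that of its linear relaxation, which is concave in $x$.

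Splitting and concatenating solutions gives
$$L_{0,t}\le L_{0,s}+L_{s,t}\le L_{0,t}+k\omega.\tag{2}$$

Write $L_{0,t}(x)=L_{0,t}(k)+\sum_{i=2}^k\nu_t(i)(i-x)_+$. The coefficients $\nu_t(i)\ge0$ are second differences of $L_{0,t}$, except that $\nu_t(k)=L_{0,t}(k-1)-L_{0,t}(k)$. The corresponding coefficients of $L_{s,t}$ are nonnegative too. Hence (2) gives $\nu_t(i)\ge\nu_s(i)-2k\omega$ for $s\le t$.

Define $G_t$ by replacing each $\nu_t(i)$ in this expansion with $\max_{s\le t}\nu_s(i)$. Then $0\le G_t-L_{0,t}\le k^3\omega$. The functions $g_t=G_t-G_{t-1}$ have the required shape, and the error bound follows from (2). ∎

Extend $g_t$ to all integers $x\le k$ as follows. Put $g_t(x)=\infty$ for $x<0$. Put $g_t(0)=\infty$ if $\sigma_t$ is light, and $g_t(0)=0$ otherwise. The extended function is still convex and nonincreasing.

**Heavy evictions.** The *free space* is $k$ minus the number of cached heavy pages. Let $h_t$ be the number of distinct heavy pages requested by time $t$. Let $\kappa(s,t)$ be the number of heavy gaps containing both $s$ and $t$. For a nondecreasing integer sequence $N$ with $N_0=0$, define
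$$e_t(N)=\max_{0\le s\le t}\big(N_s-\kappa(s,t)\big),\qquad x_t(N)=k-h_t+N_t-e_t(N).$$
The term $s=t$ shows that $x_t(N)\le k$.

**Lemma B.3.** *Consider algorithms that fetch heavy pages only when they are requested.*

*(a) If an algorithm has made $N_t$ heavy evictions by each time $t$, its free space at time $t$ is at most $x_t(N)$.*

*(b) Suppose that at each time $t$ we make $N_t-N_{t-1}$ eviction attempts. Each attempt evicts the cached heavy page other than $\sigma_t$ whose next request is latest, if there is one. Then the free space at time $t$ is at least $x_t(N)$.*

*Proof.* The free space is $k-h_t$ plus the number of previously requested heavy pages that are absent at time $t$.

(a) Fix $s\le t$. Each such page either was evicted after time $s$ or has a gap containing both $s$ and $t$. So there are at most $N_t-N_s+\kappa(s,t)$ of them.

(b) Let $s\le t$ be the last time at which some attempt did not evict in a gap containing $t$, with $s=0$ if there is none. By the eviction rule, the pages of all $\kappa(s,t)$ gaps containing $s$ and $t$ had been evicted by then. The $N_t-N_s$ later attempts evict in further gaps containing $t$. ∎

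For a price $\theta>0$, let
$$\Phi_t(N)=\theta N_t+\sum_{\tau\le t}g_\tau(x_\tau(N)),\qquad\Lambda_t(\theta)=\min_N\Phi_t(N).$$
The minimum is finite, as a rapidly increasing $N$ shows. It is attained because $\theta>0$. Let $n_t$ be the least value of $N_t$ among the minimizers, with $n_0=0$. This number can be computed at time $t$. The next lemma uses a standard exchange from discrete convexity [15].

**Lemma B.4.** *The sequence $n=(n_t)$ is nondecreasing, and $\sum_{t\le T}g_t(x_t(n))\le\Lambda_T(\theta)$.*

*Proof.* We first show that every minimizer $N$ of $\Phi_t$ satisfies $N_s\ge n_s$ for all $s\le t$. Suppose $N_s<n_s$, and let $M$ minimize $\Phi_s$ with $M_s=n_s$. On $[0,s]$, put
$$N'=\max\{N,\min\{M,N+1\}\},\qquad M'=\min\{M,\max\{N,M-1\}\}.$$
On $(s,t]$, put $N'=N+1$. Both sequences are nondecreasing and start at zero. Also $N'_t=N_t+1$ and $M'_s=M_s-1$.

Fix $\tau\le s$. Let $\alpha$ be the indicator of $M_\tau>N_\tau$, and let $\beta$ be the indicator of $e_\tau(M)>e_\tau(N)$. Then $N'_\tau=N_\tau+\alpha$ and $M'_\tau=M_\tau-\alpha$. The map $e_\tau$ is monotone, and it commutes with maxima and with adding constants. Hence $e_\tau(N')\le e_\tau(N)+\beta$ and $e_\tau(M')\le e_\tau(M)-\beta$. It follows that
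$$x_\tau(N')\ge x_\tau(N)+(\alpha-\beta),\qquad x_\tau(M')\ge x_\tau(M)-(\alpha-\beta).$$
If $\alpha-\beta=1$, then $x_\tau(M)>x_\tau(N)$. If $\alpha-\beta=-1$, then $x_\tau(M)<x_\tau(N)$. So in every case, convexity and monotonicity give
$$g_\tau(x_\tau(N'))+g_\tau(x_\tau(M'))\le g_\tau(x_\tau(N))+g_\tau(x_\tau(M)).$$

For $\tau>s$, we have $x_\tau(N')\ge x_\tau(N)$, since $N'\le N+1$ with equality at $\tau$. Summing gives $\Phi_t(N')+\Phi_s(M')\le\Phi_t(N)+\Phi_s(M)$. Thus $M'$ minimizes $\Phi_s$, which contradicts the choice of $n_s$.

Now take a minimizer $N$ of $\Phi_t$ with $N_t=n_t$. We have $n_s\le N_s\le n_t$ for all $s\le t$. So $n$ is nondecreasing and $x_t(n)\ge x_t(N)$. Therefore
$$\Lambda_t(\theta)\ge\Phi_{t-1}(N)+g_t(x_t(N))\ge\Lambda_{t-1}(\theta)+g_t(x_t(n)).$$
Sum over $t$. ∎

*Proof of Proposition B.1.* Let $D=r\Delta+C\omega$ and $\bar w=w+2D$. Draw $\theta\in(0,\bar w]$ with density
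$$\frac{r\,e^{r\theta/\bar w}}{\bar w(e^r-1)}.$$
Manage the heavy pages by the rule of Lemma B.3(b), using the sequence $n$. By Lemma B.4, the total penalty of the resulting free space is at most $\Lambda_T(\theta)<\infty$. In particular, the free space is always nonnegative, and it is positive at every light request. Whenever it changes, discard all light pages. If it is positive, start a fresh light algorithm with that cache size.

Fix $\theta$. There are at most $n_T$ heavy evictions and at most $n_T+k$ heavy fetches. Time therefore splits into at most $2n_T+k+1$ segments of constant free space. These segments do not depend on the light algorithms' random choices. By Lemma B.2, the expected light cost in a segment is at most $r$ times its penalty, plus $D$. So the total expected cost, given $\theta$, is at most
$$\bar w\,n_T+r\Lambda_T(\theta)+(k+1)\bar w.$$

The function $\Lambda_T$ is a nonnegative minimum of affine functions of $\theta$, and its derivative equals $n_T$ almost everywhere. Hence
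$$\mathbb E\big[\bar w\,n_T+r\Lambda_T(\theta)\big]=\frac r{e^r-1}\int_0^{\bar w}\big(e^{r\theta/\bar w}\Lambda_T(\theta)\big)'\,d\theta\le\frac r{1-e^{-r}}\,\Lambda_T(\bar w).$$

It remains to bound $\Lambda_T(\bar w)$. Take an optimal offline solution that fetches only on request, and let $N^*$ count its heavy evictions. Its free space is constant on each of at most $2N^*_T+k+1$ segments. By Lemma B.2, the penalty of a segment exceeds the solution's light cost there by at most $k\omega+\Delta\le2\Delta$. Using Lemma B.3(a) to evaluate $\Phi_T(N^*)$ at price $\bar w$, we obtain
$$\Lambda_T(\bar w)\le\Big(1+\frac{2D+4\Delta}w\Big)\mathrm{OPT}+2(k+1)\Delta.$$

Both $D$ and $\Delta$ are multiples of $\omega$ by constants depending only on $k$, $r$ and $C$. Choose $r$ close enough to $r_{\ell-1}$, and then take $K$ large enough. The ratio is then at most $r_\ell+\varepsilon$, and the additive term is at most a constant times $w$. ∎

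Together with Section B.1, this proves Theorem 1.5.

## Appendix C: Missing proof from Section 2

*Proof of Proposition 1.2.* Let $b_j$ be the number of $j$-blocks of a schedule $u$. It equals the number of letters that are at least $j$, so
$$c(u)=\sum_j(w_j-w_{j-1})b_j.$$
The $j$-blocks form a cover, so $b_j\ge v(u)/w_j$. This gives $R(\mathcal W)\ge Z$.

For the upper bounds, take positive reals $\pi_j\le w_j$ such that $\pi_j/\pi_{j-1}$ is an integer for every $j\ge2$. Let $u$ have length $\pi_\ell/\pi_1$, and let $u_s$ be the largest $j$ such that $\pi_j/\pi_1$ divides $s$. Each $j$-block has $\pi_j/\pi_1$ positions, so every block costs at least $\pi_1$ per position. Thus $v(u)\ge\pi_\ell$ and $b_j=\pi_\ell/\pi_j$, which gives
$$R(\mathcal W)\le\sum_j\frac{w_j-w_{j-1}}{\pi_j}.\tag{3}$$

If each weight is an integer multiple of the previous one, take $\pi_j=w_j$ in (3). This gives $R(\mathcal W)\le Z$.

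Next, take $\pi_1=w_1$, and let $\pi_j$ be the largest integer multiple of $\pi_{j-1}$ that is at most $w_j$. For $j\ge2$ we have $\pi_j>w_j-\pi_{j-1}\ge w_j-w_{j-1}$. So (3) gives $R(\mathcal W)<\ell$ when $\ell\ge2$.

Finally, we use power-of-two periods, as in inventory theory [17]. Draw $U$ uniformly from $[0,1)$, and let $\pi_j$ be the largest number of the form $2^{i+U}$, with $i\in\mathbb Z$, that is at most $w_j$. Then $\mathbb E[w_j/\pi_j]=\int_0^12^z\,dz=1/\ln2$. Taking expectations in (3) gives $R(\mathcal W)\le Z/\ln2$. ∎
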